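# Subset-Separable NMF: Sharp Error Guarantees for Intersecting Faces

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge and Zou showed that a non-negative matrix factorization can be recovered without anchors when every vertex of the hidden simplex is an intersection of properly filled facets. Under noise $\epsilon$ their error is $O(Hr^2\epsilon/\alpha^2\gamma)$, where $r$ is the rank, $\alpha$ measures the conditioning of the simplex, and $H,\gamma$ describe how the facets are filled. We give a polynomial-time algorithm with error $O(dH\epsilon/\alpha\gamma)$, where $d<r$ is the size of the largest facet used. We show that none of the exponents of $H$, $1/\alpha$ and $1/\gamma$ can be lowered unless NP = RP. The admissible noise grows from order $\alpha^4\gamma/Hr^3$ to at least order $\alpha^2\gamma/Hr^{3/2}$, and a preconditioned variant tolerates noise linear in $\alpha$ under weaker hypotheses. For facets of bounded size we remove the assumption that facets have centers, and attain the minimax error $\Theta(H\epsilon/\alpha)$.

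## 1 Introduction

Non-negative matrix factorization (NMF) explains each of $n$ observations as a mixture of $r$ hidden sources. The observations are the rows of $M\in\mathbb R^{n\times m}$, and we seek non-negative factors $M=AW$, with the sources in the rows of $W$ and the mixing weights in the rows of $A$.

**Example.** Let the rows of $M$ be measurements of tissue samples and the rows of $W$ be cell types. It may be that no sample is pure, while many samples involve only a few types. Related types have similar profiles, so $W$ is poorly conditioned. The usefulness of a guarantee then depends on how fast it degrades with the conditioning.

NMF is NP-hard [Vav09]. It becomes tractable under *separability*, which asks that every source appear among the observations [DS03, AGKM12]. Ge and Zou [GZ15] introduced the much weaker notion of *subset separability*, and proved that their Face-Intersect algorithm recovers $W$ under adversarial noise.

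Later work beyond separability has mostly used other assumptions. Abdolali and Gillis [AG21] prove exact recovery under facet-based conditions, using vertex enumeration or integer programming. Barbarino, Gillis and Saha [BGS25] bound the error of a global optimum of minimum-volume NMF under a scattering condition. Neither guarantee comes with a polynomial running time. To our knowledge, [GZ15, Theorem 4.2] has remained the best robust guarantee for subset-separable NMF.

**Our Results.** The table compares that theorem with ours, omitting absolute constants. Sections 2 and 3 define the parameters.

| | Facets | Admissible noise | Error |
|---|---|---|---|
| [GZ15] | properly filled | $\dfrac{\alpha^4\gamma}{Hr^3}$ | $\dfrac{r^2H\epsilon}{\alpha^2\gamma}$ |
| Theorem 4.1(i) | properly filled | $\dfrac{\alpha^2\gamma}{H\sqrt d\,(d+\sqrt r)}$ | $\dfrac{dH\epsilon}{\alpha\gamma}$ |
| Theorem 4.1(ii) | weakly filled | $\dfrac{\alpha\gamma}{H^3dr^3}$ | $\dfrac{dH\epsilon}{\alpha\gamma}$ |

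The new error bound does not involve the rank. Lowering its exponent of $H$, $1/\alpha$ or $1/\gamma$ is NP-hard under randomized reductions, even at the price of any polynomial factor in $r$ (Theorem 8.1). In time $n^{O(d)}$ the parameter $\gamma$ can be eliminated, together with the hypothesis that defines it (Theorem 4.2). For bounded $d$ the resulting error is optimal among all estimators (Theorem 8.2).

We assume throughout that no non-singleton facet in the separating family contains another. This is implicit in [GZ15], and Proposition 3.3 shows that their theorem needs it too.

**Organization.** Sections 2 and 3 set up the geometry and the hypotheses. Section 4 states the main theorem, and Sections 5 and 6 describe the algorithm. Section 7 treats preconditioning and the generative model, and Section 8 gives the lower bounds. The text explains the ideas, and the appendices contain the proofs.

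## 2 Geometric setting

As in [GZ15], the rows of $A$ sum to one. We write rows as column vectors, so $M^i=W^TA^i$ is a point of the simplex with vertices $W^1,\dots,W^r$. We observe points $\hat M^i$ with $\|\hat M^i-M^i\|\le\epsilon$, where $\epsilon>0$.

Following their terminology, a *facet* is any set $S\subseteq[r]$ of vertices. Its linear span is $Q_S$. An *anchor* is a vertex that occurs as a row of $M$.

The matrix $W$ is *$\alpha$-robust* if its rows have norm at most 1 and $\sigma_r(W)\ge\alpha$. In that case $\alpha\le1$ and
$$\alpha\|b\|\le\|W^Tb\|\le\|b\|_1\qquad\text{for all } b\in\mathbb R^r.$$
Moreover, every $v\in\mathbb R^r$ equals $Wu$ for some $u$ in the row span of $W$ with $\|u\|\le\|v\|/\alpha$.

**Conventions.** Unmarked norms are Euclidean or spectral. We write $P_U$ and $P_U^\perp$ for the projections onto a subspace $U$ and its complement, and $P_S$ for $P_{Q_S}$. Subspaces of equal dimension satisfy $\|P_U-P_V\|=\|P_U^\perp P_V\|$. The convex hull of the rows of $A$ is $\operatorname{conv}(A)$. Algorithms are given $r,d,N,H,\gamma,\alpha,\epsilon$. As in [GZ15], we treat convex programs and singular value decompositions as polynomial-time primitives.

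## 3 Subset separability and filled facets

Let $\mathcal S$ be a family of facets with at least two vertices each, and let $d=\max_{S\in\mathcal S}|S|$. The next two definitions are due to Ge and Zou.

**Definition 3.1.** A vertex $j$ is an *intersection vertex* if $\{j\}$ is an intersection of members of $\mathcal S$. The factorization is *subset-separable by $\mathcal S$* if every vertex is an intersection vertex or an anchor.

**Definition 3.2.** The family $\mathcal S$ is *$(N,H,\gamma)$ properly filled* if the following hold.

1. Each $S\in\mathcal S$ has a *center*. This is a row $c$ with $\operatorname{supp}A^c=S$ that admits a convex combination $M^c=\sum_{i\ne c}w_iM^i$ for which $\sum_iw_iM^i(M^i)^T$ has rank $|S|$ and all nonzero eigenvalues at least $\gamma$.
2. Each $S\in\mathcal S$ is the support of at least $N$ rows of $A$.
3. Whenever $N$ rows of $M$ lie within distance $\eta\ge0$ of a subspace $Q$ with $1<\dim Q<r$, some $S\in\mathcal S$ satisfies $\|P_Q^\perp P_S\|\le H\eta$.

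Condition 3 is meant for every $\eta$. The radius is not a parameter of the definition in [GZ15], and their algorithm uses the condition at a radius other than the noise level.

Call $\mathcal S$ *unnested* if no member contains another. Face-Intersect discards any subspace that contains a smaller one, so it only uses the minimal members of $\mathcal S$. Deleting the other members preserves Definition 3.2 but can destroy subset separability, and then recovery can be impossible.

**Proposition 3.3.** If nested families are allowed, some matrix has two subset-separable, properly filled factorizations of rank 7 with different vertices.

From now on $\mathcal S$ is unnested. We also assume that $\mathcal S$ is nonempty and $d<r$. Otherwise all vertices are anchors, and Theorem 6.3 alone recovers them with error $O(\epsilon/\alpha)$ for $\epsilon\le\alpha/100$.

Most of our analysis uses a weaker property, which involves only $A$.

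**Definition 3.4.** For $0<\gamma\le1$, the family $\mathcal S$ is *$(N,H,\gamma)$ weakly filled* if the following hold.

- (a) Each $S\in\mathcal S$ has a set $I_S$ of $N$ rows of $A$ supported in $S$.
- (b) Each $S\in\mathcal S$ has a row $c$ supported in $S$ with $A^c\in\gamma A^i+(1-\gamma)\operatorname{conv}(A)$ for all $i\in I_S$.
- (c) For every $v\in\mathbb R^r$ and every set $I$ of $N$ rows, some $S\in\mathcal S$ satisfies $\|v_S\|_\infty\le H\max_{i\in I}|\langle v,A^i\rangle|$.

Taking $v=\mathbf 1$ in (c) shows that $H\ge1$.

**Lemma 3.5.** A properly filled family is weakly filled with the same parameters. Condition 3 alone implies (c).

## 4 A sharp algorithm for subset-separable NMF

**Theorem 4.1.** There is an absolute constant $c_0>0$ with the following property. Let $M=AW$ be subset-separable by an unnested family $\mathcal S$, and let $W$ be $\alpha$-robust. Suppose that either

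- (i) $\mathcal S$ is $(N,H,\gamma)$ properly filled and $\epsilon\le \dfrac{c_0\,\alpha^2\gamma}{H\sqrt d\,(d+\sqrt r)}$, or
- (ii) $\mathcal S$ is $(N,H,\gamma)$ weakly filled and $\epsilon\le \dfrac{c_0\,\alpha\gamma}{H^3dr^3}$.

Then, given $\hat M$, Algorithm 1 runs in polynomial time and returns $\hat W$ such that, for some permutation $\pi$,
$$\max_j\|\hat W^j-W^{\pi(j)}\|=O\!\left(\frac{dH\epsilon}{\alpha\gamma}\right).$$

**Theorem 4.2.** Drop Condition 1 in case (i), or property (b) in case (ii), and put $\gamma=1/d$ in the noise bound. Then error $O(d^2H\epsilon/\alpha)$ is attainable in time $n^{O(d)}\operatorname{poly}(m,r)$.

> **Algorithm 1.**
> 1. For each row $c$, compute the set of rows $I(\hat M^c)$ defined in (1).
> 2. Filter these sets with Algorithm 2. In case (ii), run this step and the next on the preconditioned data of Lemma 7.1.
> 3. Label each surviving set with a facet (Lemma 6.1).
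> 4. Estimate each intersection vertex by solving (2).
> 5. Select $\hat W$ from these estimates and the rows of $\hat M$ (Theorem 6.3).

**Our approach.** We keep the plan of [GZ15]: try every row as a center, remove false candidates, intersect, and add the anchors. In their analysis, estimating a subspace costs a factor $1/\alpha$ and intersecting the estimates costs another. We pay this factor once.

- **Facets are represented by sets of rows.** We bound the barycentric coordinates of these rows outside the facet.
- **Every surviving set spans a true facet exactly.** This holds even for sets that came from a wrong center, and the coefficients have $\ell_1$ norm at most $2H$.
- **Subspaces supply only combinatorial information.** They tell us which facets share which vertices. Their error does not enter the final bound.
- **All surviving sets are imposed together.** We cannot tell which sets are accurate. However, the true vertex satisfies the constraint from every set, and the accurate sets pin it down.

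## 5 Finding the facets

Put $\theta=4\epsilon/\alpha\gamma$. For a candidate center $\hat x$, let
$$I(\hat x)=\Big\{i:\ \operatorname{dist}\big(\hat x-\gamma\hat M^i,\ (1-\gamma)\operatorname{conv}(\hat M)\big)\le2\epsilon\Big\}.\tag{1}$$
A row that can carry weight $\gamma$ in a representation of a true center has little mass outside the facet.

**Definition 5.1.** A set $I$ of rows is *$\theta$-tight for $S$* if $I\supseteq I_S$ and every $i\in I$ satisfies
$$\max_{l\notin S}A_{il}\le\theta,\qquad \sum_{l\notin S}A_{il}\le\sqrt d\,\theta.$$
The set $I$ *spans $S$* if for each $j\in S$ we can write $e_j=\sum_{i\in I}z_iA^i$ with $\|z\|_1\le2H$. Such coefficients necessarily sum to one.

**Lemma 5.2.** Let $a$ be a probability vector supported in $S\in\mathcal S$, with $a\in\gamma A^i+(1-\gamma)\operatorname{conv}(A)$ for all $i\in I_S$. If $\|\hat x-W^Ta\|\le\epsilon$, then $I(\hat x)$ is $\theta$-tight for $S$.

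The next lemma is the key step. It turns rough proximity to a facet into an exact identity.

**Lemma 5.3.** Assume (c). Let $S\in\mathcal S$, and let $U$ be a subspace with $\|P_U-P_S\|\le\delta<\alpha/(4\sqrt r)$. Then every set of at least $N$ rows of $M$ lying within $\delta/H$ of $U$ spans $S$. In particular, $I_S$ spans $S$.

Property (c) only says that a functional which is small on the rows is small on *some* facet. To force that facet to be $S$, we add a second functional that nearly vanishes on the rows and is large at every vertex outside $S$.

The filter below fits a subspace to each set. It uses the convex relaxation of projectors familiar from robust subspace recovery [LMTZ15], and the pruning by dimension from [GZ15]. We write $H_1\ge H$ for the constant in Condition 3, because preconditioning changes that constant but not the one in (c).

> **Algorithm 2.** Put $\tau=\sqrt d\,\theta$ and $\delta=5H_1\tau$. For $t=2,\dots,d$ in turn, and each input set $I$ with $|I|\ge N$:
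> 1. Find $X$ with $0\preceq X\preceq \mathrm{Id}$, $\operatorname{tr}X=t$, and $\|(\mathrm{Id}-X)\hat M^i\|\le2\tau$ for all $i\in I$. If there is none, move on.
> 2. Let $U$ be the span of $t$ leading eigenvectors of $X$.
> 3. Accept $(I,U)$ if every $\hat M^i$ with $i\in I$ is within $4\tau$ of $U$, and no accepted $(I',U')$ with $\dim U'<t$ has $\|P_U^\perp P_{U'}\|\le2\delta$.

**Theorem 5.4.** Let $W$ be $\alpha$-robust. Assume (a), (c), and Condition 3 with constant $H_1\ge H$. Let $\theta>0$ be any number such that the input includes a $\theta$-tight set for each $S\in\mathcal S$, the noise is at most $\tau=\sqrt d\,\theta$, and
$$H_1\tau\,(d+\sqrt r)\le\alpha/100.$$
Then each accepted pair $(I,U)$ has a unique *label* $S\in\mathcal S$ with $\|P_U-P_S\|\le\delta$, and $I$ spans $S$. Every input set that is $\theta$-tight for $S$ is accepted with label $S$.

## 6 Finding intersections

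Algorithm 2 does not output the labels. However, the subspaces reveal the size of the intersection of any $d+1$ labels, and these sizes determine the whole set system.

**Lemma 6.1.** Under the hypotheses of Theorem 5.4, the labels of all accepted pairs can be computed in polynomial time, up to one common permutation of $[r]$.

Every member of $\mathcal S$ occurs as a label, so we can now recognize the intersection vertices. For each such vertex $j$ we solve a convex feasibility problem. We seek a point $y$ such that every accepted pair $(I,U)$ whose label contains $j$ has its own coefficients $z\in\mathbb R^I$ with
$$\sum_{i\in I}z_i=1,\qquad \|z\|_1\le2H,\qquad \Big\|y-\sum_{i\in I}z_i\hat M^i\Big\|\le2H\epsilon.\tag{2}$$

We measure the error in the norm
$$\|x\|_W=\min_{b\in\mathbb R^r}\ \big(\|b\|_1+\|x-W^Tb\|/\alpha\big).$$
Its unit ball is the convex hull of the points $\pm W^j$ and the Euclidean ball of radius $\alpha$. Hence $\|x\|\le\|x\|_W\le\|x\|/\alpha$.

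**Theorem 6.2.** Suppose every accepted set spans its label, and each $S\in\mathcal S$ labels an accepted set that is $\theta$-tight for $S$, where $\theta\ge4\epsilon/\alpha$. Then (2) is feasible, and every solution satisfies $\|y-W^j\|_W\le13dH\theta$.

**Finding the remaining vertices.** Adding these estimates to the data gives a nearly separable instance. Its Euclidean noise may be far larger than $\alpha$, but it is small in $\|\cdot\|_W$, and the enlarged data set determines that norm up to a constant. We therefore run the robust-loner procedure of [AGKM12] in the learned norm.

**Theorem 6.3.** Let $0<\beta\le1/100$ and let $Y$ be a finite set. Suppose that, in $\|\cdot\|_W$, every point of $Y$ is within $\beta$ of the simplex and every vertex is within $\beta$ of $Y$. Given $Y,\alpha,\beta$, one can select in polynomial time $r$ points of $Y$ that match the vertices within $23\beta$.

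**Running time.** Step 1 solves $n^2$ distance problems, and Step 2 solves at most $nd$ semidefinite programs. Step 3 computes at most $ndr$ singular value decompositions. Steps 4 and 5 solve $O((n+r)^2)$ convex programs of polynomial size.

## 7 Preconditioning and the generative model

Tightness, spanning and labels depend only on $A$, so the filtering and labelling may be done in any coordinates. We choose the coordinates by a regularized form of the ellipsoidal rounding that Gillis and Vavasis [GV15] and Mizutani [Miz14] introduced for separable NMF.

**Lemma 7.1.** Assume subset separability, (a), (c) and $\epsilon\le\alpha$. In polynomial time one can compute a symmetric matrix $F$ with $\|F\|\le1/\alpha$ such that:

- $WF$ is $\alpha'$-robust, with $\alpha'=1/(9H\sqrt r)$;
- $MF=A(WF)$ satisfies Condition 3, with $H_1=r\sqrt d\,H/\alpha'$.

In the generative model of [GZ15], each row picks one of $k$ given facets, each with probability at least $p$, or else picks the whole simplex. The row is then uniform on the chosen face. Their Theorem 7.1 states that
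$$n=\Omega\big(\max\{(4d)^d\log(d/\eta),\ kr^2\log(d/p\eta)\}/p\big)$$
samples make the facets $(pn/2,\ 200r^{3/2}/p\alpha,\ \alpha^2/16d)$ properly filled with high probability, where $\eta$ controls the failure probability. Their recovery theorem then needs $\epsilon=o(\alpha^7p/dr^{9/2})$ and gives error $O(dr^{7/2}\epsilon/p\alpha^5)$.

The law of $A$ does not depend on $W$. We may therefore apply their Theorem 7.1 with $W=\mathrm{Id}$, and Lemma 3.5 shows that the facets are $(pn/2,\ 200r^{3/2}/p,\ 1/16d)$ weakly filled for every $W$. Theorem 4.1(ii) now gives linear dependence on $\alpha$ in both bounds, at a cost in $p$, $d$ and $r$.

**Corollary 7.2.** Consider this model with an unnested separating family of non-singleton facets and the sample size above. There is an absolute $c>0$ such that, with high probability, Algorithm 1 has error $O(d^2r^{3/2}\epsilon/p\alpha)$ for all $\epsilon\le c\,\alpha p^3/(d^2r^{15/2})$.

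## 8 Lower bounds

Call an instance *valid* if $A$ and $W$ are non-negative with rows summing to one, $W$ is $\alpha$-robust, and the factorization is subset-separable by an unnested, $(N,H,\gamma)$ properly filled family.

**Theorem 8.1.** Fix $K\ge1$ and $0<\xi<1$. Unless NP = RP, no randomized polynomial-time algorithm achieves error
$$r^K\Big(\frac{H}{\alpha\gamma}\Big)^{1-\xi}\epsilon$$
with probability $2/3$ on all valid instances with $\epsilon\le(\alpha\gamma/Hr)^K$. This holds even for instances in which $H=1/\alpha=1/\gamma$ is polynomial in $r$.

The three parameters coincide on the hard instances, so no single exponent in Theorem 4.1 can be lowered. The instances are flat pyramids. The tilt of the base encodes a satisfying assignment, and the noise hides that tilt on the few points that would reveal it directly.

By Theorem 4.2, the factor $1/\gamma$ is a computational cost. The remaining factors are information-theoretic.

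**Theorem 8.2.** There is an absolute $c_1>0$ with the following property. For all $H\ge1/c_1$, $\alpha\le c_1$ and $\epsilon\le c_1\alpha/H$, there are two valid instances with $r=3$, $d=2$, $\gamma=c_1$ and a common observation $\hat M$, such that every output has error $\Omega(H\epsilon/\alpha)$ on one of them.

In particular, noise of order $\alpha/H$ already forces constant error. The linear dependence on $\alpha$ in Theorem 4.1(ii) therefore cannot be improved.

**Discussion.** Three questions remain open. We have not determined the best dependence of the error on $d$. We do not know whether one efficient algorithm tolerates noise $\alpha\gamma/(H\operatorname{poly}(r))$, since case (i) loses a factor $\alpha$ and case (ii) loses $H^2$. Finally, Theorem 8.1 does not exclude lowering one exponent while raising another.

## References

- [AG21] M. Abdolali and N. Gillis. Simplex-structured matrix factorization: sparsity-based identifiability and provably correct algorithms. *SIAM J. Math. Data Sci.*, 2021. arXiv:2007.11446.
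- [AGKM12] S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization – provably. *STOC*, 2012.
- [AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- [Ban51] T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 1951.
- [BGS25] G. Barbarino, N. Gillis and S. Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.
- [DS03] D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? *NIPS*, 2003.
- [GV15] N. Gillis and S. Vavasis. Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization. *SIAM J. Optim.*, 2015. arXiv:1310.2273.
- [GZ15] R. Ge and J. Zou. Intersecting faces: non-negative matrix factorization with new guarantees. *ICML*, 2015. arXiv:1507.02189.
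- [LMTZ15] G. Lerman, M. McCoy, J. Tropp and T. Zhang. Robust computation of linear models by convex relaxation. *Found. Comput. Math.*, 2015.
- [Miz14] T. Mizutani. Ellipsoidal rounding for nonnegative matrix factorization under noisy separability. *JMLR*, 2014.
- [Vav09] S. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM J. Optim.*, 2009.
- [VV86] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.

## A Nested facets and weakly filled facets

**Proof of Proposition 3.3.** We build on the classical picture of a hexagon inside two triangles (see, for example, [AG21]). Work in $\mathbb R^7$. In the last three coordinates, take the two triangles whose vertices are the permutations of $(\frac12,\frac14,\frac14)$ and of $(\frac16,\frac5{12},\frac5{12})$. They meet in a regular hexagon whose sides lie alternately on the two boundaries.

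Let $N=43$. The rows of $M$ are:

- the points $e_1,\dots,e_4$;
- $N$ distinct interior points of each segment $[e_1,e_2]$ and $[e_3,e_4]$;
- $N$ interior points of each of the 12 tetrahedra spanned by one of these segments and one side of the hexagon. Within each tetrahedron, choose any four points to be independent, and one point to be interior to the hull of four others.

Let $W$ consist of $e_1,\dots,e_4$ and the vertices of either triangle. Let $\mathcal S$ consist of $\{1,2\}$, $\{3,4\}$, and their unions with the sides of that triangle. The first four vertices are anchors and the other three are intersection vertices. Condition 2 holds, and Condition 1 holds for some $\gamma>0$.

Since $43>4+2+12\cdot3$, any $N$ rows include two from one segment or four from one tetrahedron. Their span then contains $Q_{\{1,2\}}$ or $Q_{\{3,4\}}$. There are finitely many choices of rows, so unit vectors of that subspace are combinations of the rows with $\ell_1$ norm at most some fixed $H$. This gives Condition 3 for both factorizations. ∎

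**Proof of Lemma 3.5.** Condition 2 gives (a).

For (b), let $c$ be the center of $S$ and put $\Sigma=\sum_pw_pM^p(M^p)^T$. Rows with $w_p>0$ are supported in $S$, so $\Sigma$ has range $Q_S$. For $i\in I_S$ put $z_p=w_p\langle M^p,\Sigma^+M^i\rangle$. Then $\sum_pz_pM^p=M^i$ and $|z_p|\le w_p/\gamma$. The rows of $W$ are independent, so $\sum_pz_pA^p=A^i$ and $\sum_pz_p=1$. Therefore
$$A^c-\gamma A^i=\sum_p(w_p-\gamma z_p)A^p,$$
with non-negative coefficients summing to $1-\gamma$.

For (c), write $v=Wu\ne0$ with $u$ in the row span of $W$. Let $Q$ be the orthogonal complement of $u$ in that span, so $\dim Q=r-1\ge2$. We have
$$\operatorname{dist}(M^i,Q)=\frac{|\langle v,A^i\rangle|}{\|u\|},\qquad \operatorname{dist}(W^j,Q)=\frac{|v_j|}{\|u\|}.$$
For $j\in S$ the second distance is at most $\|P_Q^\perp P_S\|$, so Condition 3 gives (c). ∎

## B Detailed analysis for finding the facets

**Proof of Lemma 5.2.** For $i\in I_S$, replacing the clean points by the noisy ones changes the assumed identity by at most $2\epsilon$. Hence $I_S\subseteq I(\hat x)$.

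Now let $i\in I(\hat x)$. For some $\bar a\in\operatorname{conv}(A)$, the vector $b=\gamma A^i+(1-\gamma)\bar a-a$ satisfies $\|W^Tb\|\le4\epsilon$. Thus $\|b\|\le\gamma\theta$. For $l\notin S$ we have $0\le\gamma A_{il}\le b_l$, so $A_{il}\le\theta$. The entries of $b$ sum to zero, so
$$\gamma\sum_{l\notin S}A_{il}\le\sum_{l\notin S}b_l=-\sum_{j\in S}b_j\le\sqrt d\,\gamma\theta.\qquad∎$$

**Proof of Lemma 5.3.** Let $I$ be the set of rows. We must show that $e_j\in2H\operatorname{conv}\{\pm A^i:i\in I\}$ for $j\in S$. By the bipolar theorem, it suffices to show that $\max_{i\in I}|\langle v,A^i\rangle|\le1$ implies $\|v_S\|_\infty\le2H$.

Put $\zeta=\delta\sqrt r/\alpha<1/4$. Define $s\in\mathbb R^r$ by $s_j=0$ on $S$, and by $s_l\in\{\pm1\}$ with $s_lv_l\ge0$ off $S$. Choose $u_0$ with $Wu_0=s$ and $\|u_0\|\le\sqrt r/\alpha$. Then $u_0\perp Q_S$.

Let $u=P_U^\perp u_0$ and $g=Wu$. We have $\|u-u_0\|=\|(P_U-P_S)u_0\|\le\zeta$, and $u\perp U$. Hence
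$$\|g-s\|_\infty\le\zeta,\qquad |\langle g,A^i\rangle|=|\langle u,M^i\rangle|\le\zeta/H\quad(i\in I).$$

Apply (c) to $v'=v+2Hg$. Some $S'\in\mathcal S$ has $\|v'_{S'}\|_\infty\le H(1+2\zeta)$. For $l\notin S$, however,
$$|v'_l|\ge2H(1-\zeta)>H(1+2\zeta).$$
So $S'\subseteq S$, and $S'=S$ because $\mathcal S$ is unnested. It follows that $\|v_S\|_\infty\le H(1+2\zeta)+2H\zeta\le2H$.

For the last claim take $U=Q_S$ and $\delta=0$. ∎

**Proof of Theorem 5.4.** The hypothesis gives $\delta\le\alpha/(20(d+\sqrt r))$. We use the following fact.

> (∗) A subspace of dimension $t\le d$ is within $3\delta$ of at most $t$ vertices.

Otherwise $t+1$ rows of $W$ would form a matrix within $3\delta\sqrt{d+1}<\alpha$ of one of rank at most $t$.

We prove by induction on $t$ that pairs accepted in round $t$ have labels, and that tight sets for facets of size $t$ are accepted in round $t$ with the right label.

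*Accepted pairs.* Let $(I,U)$ be accepted in round $t$. The clean rows of $I$ lie within $5\tau$ of $U$. Condition 3 gives $S\in\mathcal S$ with $\|P_U^\perp P_S\|\le\delta<1$, so $|S|\le t$.

If $|S|<t$, then by induction an earlier pair $(I',U')$ has label $S$. That gives $\|P_U^\perp P_{U'}\|\le2\delta$, contradicting acceptance. So $|S|=t$ and $\|P_U-P_S\|\le\delta$. The label is unique by (∗). Since $5\tau\le\delta/H$, Lemma 5.3 shows that $I$ spans $S$.

*Tight sets.* Let $I$ be $\theta$-tight for $S$, with $|S|=t$. Its clean rows lie within $\tau$ of $Q_S$, so $X=P_S$ is feasible.

Let $X$ be any feasible matrix. Then $\|(\mathrm{Id}-X)M^i\|\le3\tau$ for $i\in I$. Since $I_S\subseteq I$ spans $S$, we get $\|(\mathrm{Id}-X)W^j\|\le6H\tau\le2\delta$ for $j\in S$. Let $W_S$ be the matrix of these vertices. From $P_S=W_S^T(W_S^T)^+$ we obtain
$$\operatorname{tr}\big((\mathrm{Id}-X)P_S\big)\le\|(\mathrm{Id}-X)W_S^T\|_F\,\|(W_S^T)^+\|_F\le\frac{2\delta t}{\alpha}\le\frac1{10}.$$
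So the $t$ largest eigenvalues of $X$ sum to at least $t-1/10$, and all the others are at most $1/10$. Hence $\|P_U^\perp x\|\le2\|(\mathrm{Id}-X)x\|$ for all $x$, and the first test in Step 3 passes.

Using the spanning property again, each vertex of $S$ is within $10H\tau\le2\delta$ of $U$. By (∗), no other vertex is within $3\delta$ of $U$. If the second test failed, all vertices of some smaller label would be within $3\delta$ of $U$. That label would be a proper subset of $S$, which is impossible. So the pair is accepted, and its label must be $S$. ∎

## C Detailed analysis for finding intersections

**Proof of Lemma 6.1.** *Sizes of intersections.* Take $s\le d+1$ accepted pairs with subspaces $U_p$ and labels $S_p$. Let $T=\bigcap_pS_p$, and let $G$ be the vertical stack of the matrices $P_{S_p}^\perp$. Its kernel is $Q_T$.

Let $x\perp Q_T$ be a unit vector. Write its projections onto the row span of $W$ and onto $Q_{S_p}$ as $W^Tb$ and $W^Tb^{(p)}$, with $b^{(p)}$ supported in $S_p$. Then $\|P_{S_p}^\perp x\|\ge\alpha\|b-b^{(p)}\|$. Every index outside $T$ lies outside some $S_p$, so both $\|b_{T^c}\|$ and $\|b-b^{(1)}\|$ are at most $\|Gx\|/\alpha$. Since $b^{(1)}$ has at most $d$ nonzero entries,
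$$1=\operatorname{dist}(x,Q_T)\le\|Gx\|+\|b^{(1)}_{T^c}\|_1\le\frac{3\sqrt d}{\alpha}\|Gx\|.$$
Thus the nonzero singular values of $G$ are at least $\alpha/(3\sqrt d)$.

The stack of the matrices $P_{U_p}^\perp$ differs from $G$ by at most $\sqrt{d+1}\,\delta<\alpha/(6\sqrt d)$. By Weyl's inequality, exactly $|T|$ of its singular values lie below $\alpha/(6\sqrt d)$. So we can compute $|T|$.

*The set system.* Suppose the first $p$ labels are known up to a common permutation. The *signature* of a vertex is the set of indices $i\le p$ whose labels contain it. At most $r$ signatures occur. For each, let $n_\sigma$ be the number of vertices with signature $\sigma$ that lie in $S_{p+1}$.

For an occurring signature $\sigma$, let $T_\sigma=\bigcap_{i\in\sigma}S_i$, with $T_\emptyset=[r]$. This set is an intersection of at most $d$ known labels: start with one, and keep another only if it shrinks the intersection. We can therefore compute
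$$|T_\sigma\cap S_{p+1}|=\sum_{\sigma'\supseteq\sigma}n_{\sigma'}.$$
This triangular system determines every $n_\sigma$. Vertices with the same signature are interchangeable, so we place any $n_\sigma$ of them in $S_{p+1}$ and continue. ∎

**Proof of Theorem 6.2.** Every accepted set spans its label, so $y=W^j$ is feasible.

Take any solution. For each $S\in\mathcal S$ containing $j$, let $z$ be the coefficients of a tight set labelled $S$, and put $b^S=\sum_iz_iA^i$. The entries of $b^S$ sum to one, and
$$\|y-W^Tb^S\|\le4H\epsilon,\qquad \max_{l\notin S}|b^S_l|\le2H\theta,\qquad \sum_{l\notin S}|b^S_l|\le2H\sqrt d\,\theta.$$
The first bound gives $\|b^S-b^{S'}\|\le8H\epsilon/\alpha\le2H\theta$ for any two such facets.

Fix one $S$ containing $j$. Each $l\in S\setminus\{j\}$ is missed by some $S'$ containing $j$, so $|b^S_l|\le4H\theta$. Hence $\sum_{l\ne j}|b_l^S|\le6dH\theta$, and $\|b^S-e_j\|_1\le12dH\theta$. Finally,
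$$\|y-W^j\|_W\le12dH\theta+4H\epsilon/\alpha\le13dH\theta.\qquad∎$$

**Proof of Theorem 6.3.** Let $B_W$ be the unit ball of $\|\cdot\|_W$. Let $B_Y$ be the convex hull of $\pm Y$ and the Euclidean ball of radius $\alpha$. The norm $\|\cdot\|_Y$ with unit ball $B_Y$ is computable by convex programming.

The hypotheses give $B_Y\subseteq(1+\beta)B_W$ and $B_W\subseteq B_Y+\beta B_W$. Comparing support functions, the second inclusion yields $(1-\beta)B_W\subseteq B_Y$. So the two norms agree within a factor $1.1$.

Call $y\in Y$ a *loner* if its $Y$-distance from $\operatorname{conv}\{y'\in Y:\|y'-y\|_Y>20\beta\}$ exceeds $3\beta$. Output a maximal set of loners whose pairwise $Y$-distances exceed $40\beta$.

For the analysis, choose $y_j\in Y$ with $\|y_j-W^j\|_W\le\beta$. For each $y\in Y$ choose a probability vector $a(y)$ with $\|y-W^Ta(y)\|_W\le\beta$. Choose $h_j$ with $Wh_j=e_j$ and $\|h_j\|\le1/\alpha$, so that $|\langle h_j,x\rangle|\le\|x\|_W$ for all $x$.

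*Each $y_j$ is a loner.* If $\|y'-y_j\|_Y>20\beta$, then $\|y'-y_j\|_W>18\beta$, and so $\|a(y')-e_j\|_1>16\beta$. Thus $a_j(y')<1-8\beta$ and $\langle h_j,y'\rangle<1-7\beta$. On the other hand, $\langle h_j,y_j\rangle\ge1-\beta$. The hull of these points $y'$ is therefore at $Y$-distance at least $6\beta/1.1>3\beta$ from $y_j$.

*Each loner is within $Y$-distance $20\beta$ of some $y_j$.* Otherwise the hull in the definition contains $\sum_ja_j(y)y_j$, which is within $Y$-distance $2.2\beta$ of $y$.

For $j\ne l$, testing against $h_j$ gives $\|y_j-y_l\|_Y\ge(1-2\beta)/1.1>80\beta$. So the loners form $r$ nonempty clusters of diameter at most $40\beta$, at mutual distances above $40\beta$. The output has one point from each cluster, and that point is within $22\beta+\beta$ of its vertex in $\|\cdot\|_W$. ∎

## D Preconditioning and proofs of the main theorems

**Proof of Lemma 7.1.** Among probability vectors $w$, maximize $\log\det\Gamma$, where
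$$\Gamma=\alpha^2\,\mathrm{Id}+\Sigma,\qquad \Sigma=\sum_iw_i\hat M^i(\hat M^i)^T.$$
Put $F=\Gamma^{-1/2}/(4H\sqrt r)$. Then $\|F\|\le1/\alpha$.

*Row norms.* The noisy rows lie within $\epsilon$ of an $r$-dimensional subspace, so the eigenvalues of $\Sigma$ after the $r$-th sum to at most $\epsilon^2$. First-order optimality gives, for every $i$,
$$(\hat M^i)^T\Gamma^{-1}\hat M^i\le\operatorname{tr}(\Gamma^{-1}\Sigma)\le r+\epsilon^2/\alpha^2\le r+1.$$
As $r\ge3$, this yields $\|\Gamma^{-1/2}M^i\|\le\sqrt{r+1}+1\le2\sqrt r$. Each vertex is an anchor or belongs to some $S\in\mathcal S$, which is spanned by $I_S$. Hence $\|FW^j\|\le1$.

*Singular values.* We have
$$\hat M^i(\hat M^i)^T\preceq2M^i(M^i)^T+2\epsilon^2\mathrm{Id}\preceq2W^TW+2\alpha^2\mathrm{Id}.$$
So $\Gamma\preceq2W^TW+3\alpha^2\mathrm{Id}$, and $W\Gamma^{-1}W^T\succeq\mathrm{Id}/5$. This gives $\sigma_r(WF)\ge1/(4\sqrt5\,H\sqrt r)\ge\alpha'$.

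*Condition 3.* We use Bang's theorem [Ban51]: finitely many slabs that cover a Euclidean unit ball have total width at least 2.

Suppose $N$ rows of $MF$ lie within $\eta$ of a subspace $Q$ with $\dim Q<r$. Let $J=\{j:\operatorname{dist}(FW^j,Q)>rH\eta\}$, and suppose that $J$ meets every $S\in\mathcal S$. Applying (c) to $v=WFu$ shows that the unit ball of $Q^\perp$ is covered by the slabs
$$\{u\in Q^\perp:|\langle u,FW^j\rangle|\le H\eta\},\qquad j\in J.$$
Each has width less than $2/r$, which contradicts Bang's theorem.

So some $S\in\mathcal S$ has all its transformed vertices within $rH\eta$ of $Q$. A unit vector in their span has coefficients of $\ell_1$ norm at most $\sqrt d/\alpha'$. It is therefore within $H_1\eta$ of $Q$. ∎

**Proof of Theorem 4.1.** In both cases the family is weakly filled, by Lemma 3.5. By Lemma 5.2, Step 1 produces a $\theta$-tight set for each $S\in\mathcal S$. Note that $\epsilon\le\epsilon/\alpha\le\tau$.

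In case (i), take $H_1=H$. Then $H_1\tau(d+\sqrt r)\le4c_0\alpha$, so Theorem 5.4 and Lemma 6.1 apply for small $c_0$.

In case (ii), apply them to $\hat MF$, with the same $\theta$ and the parameters $\alpha',H_1$ of Lemma 7.1. The transformed noise is at most $\epsilon/\alpha\le\tau$. Also
$$\frac{H_1\tau(d+\sqrt r)}{\alpha'}\le\frac{2r^2dH\theta}{\alpha'^2}=162\,r^3dH^3\theta\le648\,c_0,$$
which is at most $1/100$ for small $c_0$.

In either case the hypotheses of Theorem 6.2 hold for the original data. We obtain every intersection vertex within $\beta=13dH\theta$ in $\|\cdot\|_W$, and $\beta\le52c_0\le1/100$. Each noisy row is within $\epsilon/\alpha\le\beta$ of its clean row in the same norm. By subset separability, the estimates and the noisy rows together satisfy the hypotheses of Theorem 6.3. The final error is at most $23\beta\le1200\,dH\epsilon/\alpha\gamma$. ∎

**Proof of Theorem 4.2.** Put $\gamma=1/d$, and in Step 1 use all averages of at most $d$ noisy rows as candidate centers.

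Fix $S\in\mathcal S$, and let $t\le d$ be the rank of $\{A^i:i\in I_S\}$. Choose $t$ of these rows, $A^{i_1},\dots,A^{i_t}$, of maximum volume. They form a barycentric spanner [AK08]: by Cramer's rule, each $A^i$ with $i\in I_S$ equals $\sum_pc_pA^{i_p}$ with $|c_p|\le1$. Summing coordinates gives $\sum_pc_p=1$.

The average $a$ of the chosen rows satisfies
$$a-A^i/d=\sum_p(1/t-c_p/d)A^{i_p},$$
with non-negative coefficients summing to $1-1/d$. So Lemma 5.2 gives a tight set for $S$. The rest of the proof of Theorem 4.1 does not use centers. ∎

## E Detailed analysis of the lower bounds

### E.1 Pyramids

Fix integers $k\ge1$ and $N\ge3$. Put $L=24(k+1)$, and let $0<a\le1$ and $0<\kappa\le1/(2kL)$. Let $\ell$ be a linear function on $\mathbb R^k$ whose coefficients are at most $\kappa$ in absolute value. Its first coefficient is $\kappa x_1$, where $x_1=\pm1$.

We write points as $(q,s)\in\mathbb R^k\times\mathbb R$ and call $s$ the height. Put $v_j=Le_j$ for $j\le k$, and $v_{k+1}=-L\mathbf 1$. The pyramid has apex $p_0=(0,1)$ and base vertices
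$$p_j=(\mu_jv_j,\ 1-\mu_j),\qquad \mu_j=\frac1{1+\ell(v_j)}\in\Big[\frac23,\,2\Big],\qquad 1\le j\le k+1.$$
The base lies in the hyperplane $s=\ell(q)$. Let $\mathcal S$ consist of the base and the $k+1$ edges through the apex. This family is unnested, and all $r=k+2$ vertices are intersection vertices.

The data have two parts.

- Edge $j$ carries the $N$ points $(\mu v_j,1-\mu)$ with $\mu=i/2N$, $1\le i\le N$. These do not depend on $\ell$.
- A *cloud* is a multiset of points with $\|q\|_1\le6$, $|s|\le1/4$ and $s\ge\ell(q)$.

We obtain $W$ and $M$ by applying the map
$$\Phi(q,s)=\frac{(\mathbf 1+z,\ \mathbf 1-z)}{2k+2},\qquad z=\Big(\frac q{2L},\ as\Big),$$
to the vertices and the data. The images are probability vectors. Changing a height by $\Delta$ moves the image by at most $a|\Delta|$.

The vertex with the largest first coordinate is $\Phi(p_1)$. Since $|\mu_1-1|\ge\kappa L/2$,
$$\max_jW_{j1}=\frac{1+\mu_1/2}{2k+2}=\frac3{4k+4}-x_1\Delta_0,\qquad \Delta_0\ge3\kappa.\tag{3}$$
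Hence any estimate of $W$ with error at most $\kappa$ reveals $x_1$.

**Lemma E.1.** Let $0<g\le1\le h$. Suppose that:

- at least $N$ cloud points lie on the base;
- one of them is a convex combination $\sum_iw_i\omega_i$ of other cloud points on the base, with $\sum_iw_if(\omega_i)^2\ge g\max_{j\ge1}f(p_j)^2$ for all affine $f$;
- for every set of $N$ data points with at most one point on each edge, an affine function bounded in absolute value by 1 on the set is bounded by $h$ at the base vertices.

Then the instance is valid with $\alpha=a/\Lambda$, $\gamma=g/\Lambda$ and $H=\Lambda h$, where $\Lambda$ is a fixed polynomial in $k$ and $N$.

*Proof.* Below, "poly" denotes a fixed polynomial in $k$ and $N$.

*Supports.* The barycentric coordinates of $(q,s)$ are $s-\ell(q)$ at the apex and $b_j/\mu_j$ at $p_j$, where
$$b_{k+1}=\frac{1-s-\sum_iq_i/L}{k+1},\qquad b_j=b_{k+1}+\frac{q_j}L\quad(j\le k).$$
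On the cloud, $b_{k+1}\ge1/(2k+2)$ and $|q_j|/L\le1/(4k+4)$, so every $b_j$ is positive. Thus the cloud lies in the simplex, and its points on the base have the whole base as support. The edge points are interior to their edges. This gives Condition 2.

*Conditioning.* An affine function with coefficients bounded by poly equals $\langle u,\Phi(\cdot)\rangle$ for some $u$ with $\|u\|\le\mathrm{poly}/a$. If the function does not involve $s$, we can take $\|u\|\le\mathrm{poly}$. Applying this to the barycentric coordinates gives a right inverse of $W$, so $\sigma_r(W)\ge a/\mathrm{poly}$.

On each $S\in\mathcal S$ the height can be eliminated: $s=\ell(q)$ on the base, and $s=1-\langle q,v_j\rangle/\|v_j\|^2$ on edge $j$. So $W_S$ has a right inverse of norm at most poly. For every $u$, with $f=\langle u,\Phi(\cdot)\rangle$, it follows that
$$\|P_Su\|\le\mathrm{poly}\cdot\max_{j\in S}|f(p_j)|.\tag{4}$$

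*Condition 1.* An affine function bounded by 1 at two data points of an edge is bounded by $O(N)$ at its endpoints. By (4), the second point of an edge, written as the midpoint of the first and third, is a center with parameter $1/\mathrm{poly}$. For the base, combine (4) with the second hypothesis.

*Condition 3.* Given $N$ rows, let $S$ be an edge containing two of them if there is one, and the base otherwise. If the rows lie within $\eta$ of $Q$, then $|f|\le\eta$ on them for every unit vector $u\perp Q$. By (4), $\|P_Su\|\le\mathrm{poly}\cdot h\eta$ for all such $u$. ∎

**Proof of Theorem 8.2.** Take $k=1$, $N=9$, $\ell(q)=\kappa x_1q$, and a parameter $0<t\le1$. The cloud consists of the nine base points with $q=it/4$, $-4\le i\le4$, and four extra points $(\pm1,\kappa)$, $(\pm\frac12,\frac\kappa2)$.

The point $(x_1/2,\kappa/2)$ is the midpoint of $(0,0)$ and $(x_1,\kappa)$, so $g=\Omega(1)$. Nine rows with at most one on each edge include two of the nine base points, so $h=O(1/t)$. By Lemma E.1 the instance is valid with $\gamma=1/C$, $\alpha=a/C$ and $H=C/t$, for an absolute constant $C$.

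Let the noise move the nine base points to height zero. This needs only $\epsilon=a\kappa t$, and makes $\hat M$ independent of $x_1$. By (3), every output has error at least $3\kappa=3H\epsilon/(C^2\alpha)$ for one of the two signs. The required ranges of $a$, $t$ and $\kappa$ hold when $c_1$ is small. ∎

### E.2 Hardness

**Proof of Theorem 8.1.** By [VV86], NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula. The standard conversion to 3-CNF preserves uniqueness.

Encode truth values by $\pm1$. Replace a clause with literals $\lambda_1,\lambda_2,\lambda_3$ by the equation
$$\lambda_1+\lambda_2+\lambda_3-z-2z'=2,$$
where $z,z'\in\{\pm1\}$ are new variables. It has one solution $(z,z')$ if the clause holds, and none otherwise. We obtain at most $k$ equations $\langle C_l,x\rangle=2$ in $k\ge2$ variables, with integer vectors $\|C_l\|_1\le6$ and a unique solution $x\in\{\pm1\}^k$.

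It suffices to determine $x_1$. We can then put each variable first in turn, and amplify the success probability by repetition.

*The instance.* Let $0<t\le1$ be chosen later. Put $a=t$, $R=k+6$, $D=\operatorname{diag}(t,1,\dots,1)$, and
$$\ell(q)=\kappa t\,\langle x,D^{-1}q\rangle.$$
The cloud is given by the table, where $\sigma$ ranges over $\pm1$.

| Type | Point | Copies |
|---|---|---|
| literal $(1,\sigma)$ | $(\sigma De_1,\ \kappa t)$ | $kR$ |
| literal $(i,\sigma)$, $i\ge2$ | $(\sigma De_i,\ \kappa t)$ | $R$ |
| equation $l$ | $(DC_l,\ 2\kappa t)$ | $2kR$ |
| hidden $(i,\sigma)$, $i\ge2$ | $(\sigma te_i,\ \sigma x_i\kappa t^2)$ | $2kR$ |
| extra | $(\sigma e_1,\ \kappa)$ and $(\sigma e_1/2,\ \kappa/2)$ | 1 each |

All these points satisfy the constraints on a cloud. The equation points and hidden points lie on the base. Literal $(i,\sigma)$ lies $\kappa t(1-\sigma x_i)$ above it.

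Let $N$ be the number of equation and hidden rows plus $(2k-1)R$. Then at least $N$ rows lie on the base, and $N$ is polynomial in $k$ and independent of $t$ and $\kappa$.

Only the hidden points depend on $x$. Let the noise move them to height zero, which needs only $\epsilon=\kappa t^3$. Then $\hat M$ can be written down without knowing $x$.

*The center.* For $i\ge2$, the origin is the convex combination of literal $(i,x_i)$ and hidden point $(i,-x_i)$ with weights $t/(1+t)$ and $1/(1+t)$. Average these combinations over $i$, and mix the result equally with $(x_1e_1,\kappa)$. This represents the extra point $(x_1e_1/2,\kappa/2)$ using base points, with all nonzero weights at least $t/4k$.

An affine function bounded by 1 on these points is bounded by 1 at the origin and at the base points over $x_1e_1,\dots,x_ke_k$. It is then bounded by $1+4kL$ at the base vertices. So we may take $g=t/\mathrm{poly}(k)$.

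*Sets of $N$ rows.* Let $I$ consist of $N$ rows, at most one on each edge. At most $k+5<R$ of them are edge or extra rows. The literal, equation and hidden rows number $N+(2k-1)R$, so $I$ omits fewer than $2kR$ of them. In particular, $I$ contains a copy of every equation point and every hidden point.

Let $f$ be affine with $|f|\le1$ on $I$, and write
$$f(q,s)=f_0+\langle y,D^{-1}q\rangle+\lambda\,\frac{s-\ell(q)}{\kappa t}.$$
The hidden points give $|f_0|\le1$, and $|y_i|\le1/t$ for $i\ge2$. The equation points give $|\langle C_l,y\rangle|\le2$. Each literal $(i,\sigma)$ present in $I$ gives
$$|y_i-\lambda(x_i-\sigma)|\le2.\tag{5}$$

We claim that $|y_1|\le30$. This follows at once from (5) if literal $(1,x_1)$ is present. Otherwise $I$ omits all $kR$ copies of it, and so omits fewer than $kR$ other literal rows. Then $I$ contains literal $(1,-x_1)$ and at least $k-1$ of the $2(k-1)$ literals with $i\ge2$. There are two cases.

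- Both literals of some variable are present. Then (5) gives $|\lambda|\le2$.
- Exactly one literal of each variable is present. These literals define an assignment $x'\ne x$, and (5) gives $\|y-\lambda(x-x')\|_\infty\le2$. By uniqueness, some equation has $|\langle C_l,x-x'\rangle|\ge1$. Hence $|\lambda|\le|\langle C_l,y\rangle|+2\|C_l\|_1\le14$.

In both cases $|y_1|\le2+2|\lambda|\le30$. On the base we therefore have $|f|\le1+30\|q\|_1/t$, so we may take $h=\mathrm{poly}(k)/t$.

*Parameters.* By Lemma E.1 the instance is valid with
$$H=1/\alpha=1/\gamma=\Lambda_1/t,$$
where $\Lambda_1$ is a fixed polynomial in $k$. The error promised by the algorithm is
$$r^K(\Lambda_1/t)^{3(1-\xi)}\,\kappa t^3\le\kappa\, r^K\Lambda_1^3\,t^{3\xi}.$$
Choose an inverse-polynomial $t$ that makes this at most $\kappa$. Then choose an inverse-polynomial $\kappa\le1/(2kL)$ for which $\epsilon\le(\alpha\gamma/Hr)^K$. The instance has polynomial size and rational entries of polynomial length. By (3), the output of the algorithm reveals $x_1$, so NP = RP. ∎
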